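# Limits of Data-Independent Features for Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the Nyström dictionary of efficient kernel UCB (Zenati et al., 2022) can be replaced by features chosen before any data is seen. Under a capacity condition with exponent $\alpha$, a dictionary of $m$ anchors adds $Tm^{-(1-\alpha)/(2\alpha)}$ to the regret over $T$ rounds. We show that this term is optimal. For $\alpha\ge1/2$ it remains optimal when the learner is also given any number of finite-precision random features, linear or not, so random features alone suffer linear regret. The threshold is sharp: for $\alpha<1/2$, a new algorithm matches $m$ anchors with $\tilde O(m)$ Gaussian features, whatever the number of actions. Deterministic features need size $\tilde\Theta(m^{1/(1-\alpha)})$, even when they are designed for the support of the data.

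## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context, picks an action and receives a noisy reward. Kernel methods model the mean reward as a function in a reproducing kernel Hilbert space. Exact kernel UCB takes cubic time in the horizon $T$, so scalable algorithms compress each context-action pair into a short vector before scoring it.

Zenati et al. (2022) compress a pair into its kernel values against a dictionary of previously played points, called anchors. Suppose that the effective dimension at regularization $\lambda$ is at most $(T/\lambda)^\alpha$, and write
$$\nu=\frac{1-\alpha}{2\alpha},\qquad m_T=T^{\frac{\alpha}{1+\alpha}},\qquad R_T^\star=m_T\sqrt T=Tm_T^{-\nu}=T^{\frac{1+3\alpha}{2+2\alpha}} .$$
By their Corollary 4.1, their algorithm EK-UCB has regret $\tilde O(R_T^\star+Tm^{-\nu})$ with $\tilde O(m)$ anchors.

A dictionary must be learned online, and EK-UCB rereads its history whenever it adds an anchor. Features fixed in advance would avoid both costs. Zenati et al. argue informally against such features, on the grounds that they misspecify the reward unless they approximate it uniformly. This leaves open whether the obstacle comes from the analysis, from particular features, or from the problem itself.

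We answer this question for all feature maps with a $b$-bit output (Table 1). Our main lower bound states that for $\alpha\ge1/2$, a learner with $m$ anchors and $b$ bits of random features has regret $\Omega(Tm^{-\nu})$, with a constant that does not depend on $b$. The learner may replace all its anchors in every round and use unlimited time and memory. For $\alpha>1/2$ the bound holds for the Gaussian kernel.

For $\alpha<1/2$, random features attain the whole trade-off of EK-UCB. The difficulty is that the algorithm selects actions by looking at their features, so in a large action set it may select exactly the points that are most distorted. We use a cascade of independent feature blocks, each of which explores what the previous blocks missed. Each block needs at most half as many rounds as its predecessor, so logarithmically many blocks suffice.

| What the learner sees of an action | $\alpha<1/2$ | $\alpha\ge1/2$ | Lower bound | Upper bound |
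|---|---|---|---|---|
| $m$ anchors | $m^{-\nu}$ | $m^{-\nu}$ | Thm. 4.1 | Zenati et al. |
| $m$ anchors and random features | open | $m^{-\nu}$ | Thm. 4.1 | Zenati et al. |
| Random features | $b^{-\nu}$ | $1$ | Thms. 3.1, 4.1 | Thm. 4.2 |
| Random features, support known | $b^{-\nu}$ | $b^{-\nu}$ | Thm. 3.1 | Thm. 4.2 |
| Deterministic features, support known | $b^{-\nu(1-\alpha)}$ | $b^{-\nu(1-\alpha)}$ | Thm. 3.2 | Thm. 4.2 |

*Table 1: An entry $\Delta$ means that the minimax regret is $R^\star_T+T\Delta$ up to logarithmic factors, in the worst case over kernels, supports and numbers of actions. Features take $b$ bits in total per action.*

## 2 Related Work

Nyström approximations were used for non-contextual kernel bandits by Calandriello et al. (2019, 2020) and extended to contexts by Zenati et al. (2022). General lower bounds for kernel bandits, such as that of Ma and Scarlett (2026), are statistical and do not restrict how actions are represented.

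Random features go back to Rahimi and Recht (2007). In regression, about the effective dimension many suffice if they are well sampled (Bach, 2017; Avron et al., 2017) or Gaussian (Cohen et al., 2016). These results need the data to be independent of the features. For bandits, Yu (2019) analyzes random projections of finitely many arms. Mutný and Krause (2018) and Takemori and Sato (2021) use deterministic features with small uniform error, and our deterministic upper bound follows the same route.

Du et al. (2020) and Lattimore et al. (2020) showed that a uniform error can be amplified by the square root of the dimension. Theorem 3.2 borrows their nearly orthogonal arms. In their setting the features are given and the error is arbitrary. In ours the learner designs the features, and the reward must lie in the unit ball of the kernel space. Maran and Szepesvári (2026) reduce the amplification to logarithmic factors under additional spectral structure. They also show that a bound on the effective dimension does not prevent it for the ridge approximation operator.

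The closest precedent for our threshold is due to Hinrichs et al. (2021). They prove that Gaussian linear measurements recover all points of an ellipsoid with vanishing error if and only if its semi-axes are square summable. For semi-axes $i^{-\nu}$, this means $\alpha<1/2$. We prove the impossibility for arbitrary nonlinear maps, also in the presence of adaptive anchors, and we obtain matching regret bounds. One step of our proof is a simple case of sampling by random subspaces (Klartag and Regev, 2011).

Our algorithm uses the elimination layers of Auer (2002) and Valko et al. (2013). Independent sketches are a known defense against adaptivity (Ben-Eliezer et al., 2020), usually with one sketch per change of the output. To our knowledge, the halving argument of Lemma 4.2 is new.

## 3 Warm-up: Lower Bounds Without a Dictionary

In this section, we define the model and treat learners that use features only.

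**Notations.** We fix $\alpha\in(0,1)$ and $T\ge2$. The letter $c$ denotes positive constants that depend only on $\alpha$. The symbol $\lesssim$ also hides powers of $\log T$ and $\log b$. Appendix A collects the other notations.

### 3.1 Setup

Let $k$ be a kernel on a set $\mathcal S$ with $k(s,s)\le1$ and feature map $\phi$ into a separable Hilbert space $\mathcal H$. There are $C\ge2$ actions. The context of round $t$ assigns a point $s_{t,a}\in\mathcal S$ to each action $a$. Playing $a_t$ yields
$$r_t=f(s_t)+\varepsilon_t,\qquad s_t=s_{t,a_t},\qquad f(s)=\langle\theta^*,\phi(s)\rangle,\qquad\|\theta^*\|\le1 .$$
The noise is i.i.d., centered and 1-sub-Gaussian. In lower bounds it is standard Gaussian. An *instance* consists of $\theta^*$ and all the contexts, and is fixed before the game. The regret is $R_T=\mathbb E\sum_t\big(\max_af(s_{t,a})-f(s_t)\big)$.

**Definition 3.1.** A set $\Omega\subset\mathcal S$ has *capacity $\alpha$* if $\operatorname{Tr}(K(K+\lambda I)^{-1})\le(t/\lambda)^\alpha$ for all $t\ge1$, all $\lambda>0$ and every kernel matrix $K$ of $t$ points of $\Omega$, with repetitions allowed. An instance has capacity $\alpha$ if the set of its points does.

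**Definition 3.2.** A *$b$-bit feature learner* knows $k,\alpha,T,C$ and draws a measurable map $\psi:\mathcal S\to\{0,1\}^b$ independently of the instance. In round $t$ it sees only the *codes* $(\psi(s_{t,a}))_a$ and its reward. It is *tailored* if it is told in advance a set $\Omega$ of capacity $\alpha$ that contains all the points. Its features are *deterministic* if $\psi$ is not random, although its policy may still randomize.

For example, any linear bandit algorithm run on $D$ random Fourier features in double precision is a feature learner with $b=64D$.

### 3.2 Capacity and widths

The capacity condition says that $\phi(\Omega)$ is close to subspaces of small dimension.

**Lemma 3.1.** Let $c_0=2^{-1/(2\alpha)}$ and $c_1=2(2e)^{1/(2\alpha)}$.

(i) If $\Omega$ has capacity $\alpha$, there are subspaces $H_1\subset H_2\subset\cdots$ with $\dim H_n\le n$ such that every point of $\phi(\Omega)$ is within $c_1n^{-\nu}$ of $H_n$.

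(ii) Suppose that for each $n\ge0$, all of $\phi(\Omega)$ is within $\kappa(n+1)^{-\nu}$ of a subspace of dimension at most $n$. Then the trace in Definition 3.1 is at most $2\kappa^{2\alpha}(t/\lambda)^\alpha$. In particular, $\Omega$ has capacity $\alpha$ if $\kappa\le c_0$.

The term $R_T^\star$ in Table 1 is necessary for a standard reason. With actions $\{\pm1\}^d$ and a parameter in $\{\pm T^{-1/2}\}^d$, every policy has worst-case regret $\Omega(d\sqrt T)$ (Lattimore and Szepesvári, 2020, Theorem 24.1). After rescaling the parameter to unit norm, the actions have norm $d/\sqrt T$. By Lemma 3.1(ii), they have capacity $\alpha$ for some $d$ of order $m_T$.

### 3.3 Regret analysis

Unless stated otherwise, the lower bounds use the linear kernel on the unit ball of $\ell_2$.

**Theorem 3.1.** Let $b\ge1$ and $\log_8C\ge600b$. For every $b$-bit feature learner, there is an instance of capacity $\alpha$ with $C$ actions on which
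$$R_T\ge cT\min\Big\{1,\;b^{-\nu}+\frac{(\log C)^{1/2-\nu}}{\sqrt b}\Big\}.$$
Moreover, there is a set $\Omega$ of capacity $\alpha$ on which every tailored $b$-bit feature learner has worst-case regret at least $cTb^{-\nu}$.

Deterministic features are polynomially worse, already with few actions.

**Theorem 3.2.** Let $b\ge1$. There is a set $\Omega$ of capacity $\alpha$ with the following property. For every tailored learner with deterministic $b$-bit features, there is an instance in $\Omega$ with $8T$ actions on which
$$R_T\ge cT\,(b+\log T)^{-\nu(1-\alpha)}(\log T)^{-\nu}.$$

The proofs are given in Appendix B.

**Discussion.** The exponent $1/2-\nu$ is positive exactly when $\alpha>1/2$. The required number of random features then grows polynomially in $\log C$, which in our construction is of the order of the dimension of the points. Theorem 3.2 also applies to random features if the instance may be chosen after they are drawn.

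## 4 Random Features Against Nyström Anchors

In this section, we first show that random features add nothing to a dictionary when $\alpha\ge1/2$. We then give an algorithm that dispenses with the dictionary when $\alpha<1/2$.

### 4.1 Lower bound with a dictionary

**Definition 4.1.** An *$(m,b)$-learner* is an untailored $b$-bit feature learner with the following additional information. After playing, it sees $s_t$ in full. Before each round $t$, it selects any set $\mathcal Z_t$ of at most $m$ previously played points. It then sees, for every action $a$, the exact values $k(s_{t,a},s_{t,a})$ and $(k(z,s_{t,a}))_{z\in\mathcal Z_t}$.

With at most $m$ anchors, EK-UCB is an $(m,0)$-learner (Zenati et al., 2022, Proposition 4.2). So are the contextual versions of the algorithms of Calandriello et al. (2019, 2020).

The lower bound rests on a geometric lemma: thin, mutually orthogonal clusters can all imitate the code of one further orthogonal vector.

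**Lemma 4.1.** For all $m,b\ge0$, there are integers $p,n_1$, a random unit vector $x\in\mathbb R^p$, and random sets $B_0,\dots,B_m$ of at most $n_1$ unit vectors each, such that:

(i) each $B_j$ lies in a centered ellipsoid $\mathcal E_j$ whose $i$-th largest semi-axis is at most $4/\sqrt i$;

(ii) $x,\mathcal E_0,\dots,\mathcal E_m$ span mutually orthogonal subspaces;

(iii) for every measurable map $\psi$ with $2^b$ values, with probability at least $1/2$, every $B_j$ contains a vector $u$ with $\psi(u)=\psi(x)$.

**Theorem 4.1.** Let $\alpha\ge1/2$. For all $m,b\ge0$ and all $T$, there is a number of actions $C$ such that every $(m,b)$-learner has, on some instance of capacity $\alpha$,
$$R_T\ge cT(m+1)^{-\nu}.$$
For $\alpha>1/2$, the same holds for the Gaussian kernel $\exp(-\|s-s'\|^2/2)$. For $b=0$, it holds for every $\alpha\in(0,1)$.

The trade-off of EK-UCB is therefore optimal among all rules for selecting and replacing anchors. For $\alpha\ge1/2$, random features cannot save more than a logarithmic factor in the number of anchors.

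### 4.2 Algorithm: Cascade

The algorithm takes an integer $n\le T$, an accuracy $\rho\in[T^{-1/2},1]$, and independent *blocks* $\psi_{\ell,j}:\mathcal S\to\mathbb R^D$ for $\ell\le L$ and $j\le J$. Its parameters are
$$J=\lceil\log_2T\rceil+2,\quad\delta=\frac1{200J},\quad\Lambda=\log(1+36T^2),\quad Q=\frac{2\sqrt{J\Lambda}}\delta,\quad L=\Big\lfloor\log_2\frac{\sqrt{T/n}}Q\Big\rfloor,$$
$$\lambda=\frac{T\rho^2}n,\quad\gamma=\frac{2n\Lambda}{\delta^2}+16n,\quad\zeta=3\sqrt\lambda+2\min\{\gamma+6\log T,\;2\log(2CT^4)\}^{1/2}.$$
Each pair $(\ell,j)$ has a threshold $w_{\ell,j}=2^{-\ell}(1+j/J)$ and a list of rounds $\Psi_{\ell,j}$, initially empty. Write $\Psi_{\ell,\le j}$ for the union of the first $j$ lists of layer $\ell$, and
$$V_{\ell,j}=\lambda I+\sum_{i\in\Psi_{\ell,\le j}}\psi_{\ell,j}(s_i)\psi_{\ell,j}(s_i)^\top .$$

> **Algorithm 1 (Cascade).** In round $t$, let $A$ be the set of all actions. For $\ell=1,\dots,L$:
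>
> 1. For $j=1,\dots,J$: if some $a\in A$ has $\|\psi_{\ell,j}(s_{t,a})\|_{V_{\ell,j}^{-1}}>w_{\ell,j}$, play the first such action, append $t$ to $\Psi_{\ell,j}$, and end the round.
> 2. Compute $\hat f_\ell(s)=\psi_{\ell,J}(s)^\top V_{\ell,J}^{-1}\sum_{i\in\Psi_{\ell,\le J}}r_i\,\psi_{\ell,J}(s_i)$. Remove from $A$ every action whose estimate is more than $2\zeta2^{-\ell}$ below the largest estimate in $A$.
>
> If the round has not ended, play the first action of $A$ and discard the reward.

Apart from evaluating the features, a round takes $O(CLJD^2)$ operations. The state consists of $O(LJD^2)$ numbers, and past points are never revisited.

### 4.3 Regret analysis

Take $H_n$ from Lemma 3.1(i), applied to $\Omega$ for tailored learners and to the points of the instance otherwise. Assume $\rho\ge c_1n^{-\nu}$.

For a list $\Psi$ of at most $T$ points of the instance, let $E_\Psi$ be the operator with columns $(I-P_{H_n})\phi(s)$, $s\in\Psi$. Let $H(\Psi)$ be spanned by $H_n$ and the left singular vectors of $E_\Psi$ with singular value above $\delta\sqrt\lambda$. Since $\|E_\Psi\|_F^2\le T\rho^2=n\lambda$, we have $\dim H(\Psi)\le2n/\delta^2$.

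**Definition 4.2.** A map $\psi$ is *faithful on $\Psi$* if there is a linear map $S$ on $H(\Psi)$, with all singular values in $[1-\delta,1+\delta]$, such that the errors $e(s)=\psi(s)-SP_{H(\Psi)}\phi(s)$ satisfy
$$\|e(s)\|\le4\rho\ \text{ for every point of the instance},\qquad\big\|[e(s)]_{s\in\Psi}\big\|\le3\delta\sqrt\lambda .$$

The map $\phi$ is faithful on every list. We will show that a random block is faithful on lists that are independent of it. The next lemma makes no such requirement on the rounds that the block itself selected.

**Lemma 4.2.** Consider the lists at the end of the game. If $\psi_{\ell,j}$ and $\psi_{\ell,j+1}$ are both faithful on the points of $\Psi_{\ell,\le j-1}$, then $|\Psi_{\ell,j+1}|\le|\Psi_{\ell,j}|/2$.

Hence the last block of each layer selects no rounds, and is independent of all the data on which it regresses.

**Proposition 4.1.** Suppose that for every fixed list, each block is faithful with probability at least $1-T^{-3}$. Then Cascade has regret $R_T\lesssim T\rho+\sqrt{Tn\min\{n,\log C\}}$.

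By *Gaussian features* we mean $s\mapsto D^{-1/2}(g_1(s),\dots,g_D(s))$, where the $g_i$ are independent centered Gaussian processes with covariance $k$. Define
$$G_C=\begin{cases}0&\text{if }\alpha<1/2,\\ \log(e\log(CT))&\text{if }\alpha=1/2,\\ (\log(CT))^{1/2-\nu}&\text{if }\alpha>1/2.\end{cases}$$

**Theorem 4.2.** For every kernel and every $b\ge1$, there are $b$-bit feature learners with $R_T\lesssim R_T^\star+T\Delta$ on instances of capacity $\alpha$, where

(a) $\Delta=b^{-\nu}+G_C/\sqrt b$ for an untailored learner with rounded Gaussian features;

(b) $\Delta=b^{-\nu}$ for a tailored learner with random features;

(c) $\Delta=b^{-\nu(1-\alpha)}$ for a tailored learner with deterministic features.

The proofs of this section are given in Appendix C. Solving $T\Delta=R_T^\star$ in the upper and lower bounds gives the size of feature map that matches EK-UCB.

**Corollary 4.1.** Up to logarithmic factors, the number of bits that is necessary and sufficient for worst-case regret $R_T^\star$ is

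- $m_T$ for tailored random features, and for untailored ones if $\alpha<1/2$;
- $m_T^{1/\alpha-1}(\log C)^{2-1/\alpha}$ for untailored random features, if $\alpha>1/2$ and $\log C\ge m_T$;
- $m_T^{1/(1-\alpha)}$ for tailored deterministic features.

The last quantity exceeds $T$ when $\alpha>(\sqrt5-1)/2$, whereas EK-UCB never needs more than $\tilde O(\sqrt T)$ anchors.

## 5 Discussions

In this work, we showed that the trade-off of EK-UCB is optimal, and that features chosen from the kernel alone can attain it exactly when $\alpha<1/2$.

The results have some limitations. The lower bounds for random features need very large action sets, as Theorem 4.2(a) shows they must. Theorem 3.1 has the right dependence on $C$ for $\alpha>1/2$, but we did not optimize $C$ in Theorem 4.1. The upper bounds assume contexts fixed in advance, carry large logarithmic factors, and do not count the cost of evaluating Gaussian processes. Finally, we do not know whether anchors and features together can beat $(m+b)^{-\nu}$ when $\alpha<1/2$.

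# Appendix

Appendix A lists notations and standard facts. Appendices B and C contain the proofs of Sections 3 and 4.

## A List of notations and standard facts

$P_H$ is the orthogonal projection onto $H$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The operator with columns $v_i$ is written $[v_i]_i$. In the lower bounds, the optimal point is called the *needle* and the other points are *decoys*. We use the following facts.

**(F1)** For a standard Gaussian vector $g$, we have $\mathbb P(g\in A)\,\mathbb P(\operatorname{dist}(g,A)\ge R)\le e^{-R^2/4}$ (Maurey, 1991). For $u$ uniform on $\{\pm1\}^N$ and the Hamming distance, the corresponding product is at most $e^{-R^2/N}$ (Talagrand, 1995).

**(F2)** Let $(U,U')$ be a uniformly rotated pair of unit vectors in $\mathbb R^p$, $p\ge3$, with inner product $\varrho$. The operator $h\mapsto\mathbb E[h(U')\mid U]$ multiplies spherical harmonics of degree $j$ by $\mathbb E(\varrho+\mathrm i\sqrt{1-\varrho^2}X)^j$, where $X$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$ (Müller, 1966). The base has modulus at most $\min\{1,|\varrho|+|X|\}$. Hence
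$$\operatorname{Cov}(1_A(U),1_A(U'))\le\mathbb P(U\in A)\big(|\varrho|+(p-1)^{-1/2}\big).$$

**(F3)** Let $S$ have $D$ rows of i.i.d. $N(0,1/D)$ entries, and let $u>0$. On a fixed $d$-dimensional subspace, all singular values of $S$ are within $(\sqrt d+u)/\sqrt D$ of $1$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For a fixed matrix $W$, we have $\|SW\|\le\|W\|+(\|W\|_F+u\|W\|)/\sqrt D$, except with probability $e^{-u^2/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3).

**(F4)** Let $V=\lambda I+\sum_iv_iv_i^\top$. Then
$$\|v\|_{V^{-1}}^2=\min_z\Big\{\|z\|^2+\lambda^{-1}\big\|v-\textstyle\sum_iz_iv_i\big\|^2\Big\},$$
and the minimum is attained at $z_i=v_i^\top V^{-1}v$. Adding $vv^\top$ multiplies $\det V$ by $1+\|v\|^2_{V^{-1}}$. By Fischer's inequality, $\det V$ is at most the product of the determinants of its compressions to a subspace and to its orthogonal complement.

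**(F5)** For fixed $v_i$ and independent centered 1-sub-Gaussian $\varepsilon_i$, with probability at least $1-\eta$, every prefix of the sequence satisfies $\|\sum_i\varepsilon_iv_i\|_{V^{-1}}^2\le\log\det(V/\lambda)+2\log(1/\eta)$ (Abbasi-Yadkori et al., 2011, Theorem 1).

## B Proofs of Section 3: Lower Bounds Without a Dictionary

### B.1 Proof of Lemma 3.1

(i) We use the determinant argument for greedy bases (DeVore et al., 2013). Start from $H_0=\{0\}$ and let $\varrho_i=\sup_{s\in\Omega}\operatorname{dist}(\phi(s),H_i)$. Obtain $H_{i+1}$ by adding a point of $\phi(\Omega)$ at distance at least $\varrho_i/2$ from $H_i$. The kernel matrix $K$ of the first $n$ points satisfies $\det K\ge(\varrho_n/2)^{2n}$.

Apply the capacity condition with $\lambda$ equal to the $i$-th largest eigenvalue $\lambda_i$ of $K$. This gives $i/2\le(n/\lambda_i)^\alpha$, that is, $\lambda_i\le n(2/i)^{1/\alpha}$. Since $n!\ge(n/e)^n$, we get $\det K\le(n(2e/n)^{1/\alpha})^n$. Thus $\varrho_n\le c_1n^{-\nu}$.

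(ii) Let $F=\sum_{i\le t}\phi(s_i)\otimes\phi(s_i)$. The operator $F(F+\lambda I)^{-1}$ has the required trace, and is dominated by both $I$ and $F/\lambda$. Use the first bound on the subspace and the second on its complement. The trace is then at most $n+t\kappa^2(n+1)^{1-1/\alpha}/\lambda$. For $v=(\kappa^2t/\lambda)^\alpha$ and $n=\lfloor v\rfloor$, each of the two terms is at most $v$. ∎

### B.2 Proof of Theorem 3.1

*Step 1: The instance.* Let $n_0=600b$, $p=\lfloor\log_8C\rfloor\ge n_0$ and $R=4\sqrt b$. Let $\Sigma$ be the $p\times p$ diagonal matrix with entries $\sigma_i=\max\{i,n_0\}^{-\nu}$, and set
$$W^2=\sum_i\sigma_i^2,\qquad\tau=\frac{c_03^{-\nu}}{\max\{3W,20R\}} .$$
Note that $W^2\ge n_0\sigma_1^2=n_0^{1-2\nu}$ and $W^2\ge p^{1-2\nu}$. Write $[g]$ for the point of the lattice $(2R/\sqrt p)\mathbb Z^p$ nearest to $g$, so that $\|[g]-g\|\le R$.

Draw independent standard Gaussian vectors $g,g'$. The needle is $\tau\Sigma[g]$. The decoys are the points $\tau\Sigma z$ for all lattice points $z$ with $\|z-g'\|\le2R$. The parameter $\theta^*$ is the unit vector along $\Sigma(g-g')$.

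The lattice cubes of the decoys lie in a ball of radius $3R$. By volume, there are at most $(\frac32\sqrt{2\pi e})^p\le8^p-1$ decoys. Repeat decoys to reach $C$ actions. In every round, present the points in a fresh uniformly random order.

*Step 2: Gap and capacity.* We have $\operatorname{Var}\|\Sigma g\|^2\le2W^4/n_0$. By Chebyshev's inequality, the event
$$\mathcal G=\{\|\Sigma g\|\le2W,\ \|\Sigma g'\|\le2W,\ \|\Sigma(g-g')\|\ge W\}$$
has probability at least $0.98$. Also $3R\sigma_1\le12W/\sqrt{600}\le W/2$. On $\mathcal G$, every decoy therefore has gap at least $\tau(W-3R\sigma_1)\ge\tau W/2$.

On $\mathcal G$, all points have norm at most $3\tau W\le c_03^{-\nu}$. This verifies the condition of Lemma 3.1(ii) for $n\le1$. For $n\ge2$, the span of $\Sigma g$, $\Sigma g'$ and the first $n-2$ coordinate vectors is within $2R\tau(n-1)^{-\nu}\le c_0(n+1)^{-\nu}$ of every point. So the instance has capacity $\alpha$ on $\mathcal G$.

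*Step 3: A collision.* Fix $\psi$, extended arbitrarily to $\mathbb R^p$. Partition $\mathbb R^p$ into at most $2^b$ cells according to the value of $\psi(\tau\Sigma[\cdot])$. Summing (F1) over the cells shows that $g'$ is at distance less than $R$ from the cell of $g$, except with probability $2^be^{-4b}<0.04$. In that case, rounding a nearby point of the cell gives a decoy with the code of the needle.

Since the order is fresh, the learner then plays the needle with probability at most $1/2$ in each round. Averaging over $\psi$ and the instance, some instance in $\mathcal G$ has
$$R_T\ge0.9\,T\tau W/4\ge cT\min\{1,W/\sqrt b\}.$$
The two lower bounds on $W$ give the first claim.

For the second claim, take $p=n_0$ instead. On $\mathcal G$, all points have norm at most $3\tau W\le c_0n_0^{-\nu}$. The ball of this radius in $\mathbb R^{n_0}$ is a fixed set of capacity $\alpha$, by Lemma 3.1(ii), and we take it as $\Omega$. ∎

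### B.3 Proof of Theorem 3.2

*Step 1: The set $\Omega$.* Let $C=8T$ and
$$I=\lceil\log_2(4T)\rceil,\qquad N=16\big(b+2I+1+\lceil\log_2C\rceil\big),\qquad n=\big\lceil(16\log C)^\alpha(NI)^{1-\alpha}\big\rceil\le NI .$$
Put $c_2=c_02^{-\nu-1}$, $\kappa=c_2n^{-\nu}$ and $\kappa'=c_2(NI)^{-\nu}\le\kappa$. The choice of $n$ gives
$$4\kappa\sqrt{(\log C)/n}\le\kappa'.\tag{1}$$
Let $\Omega$ be the product of the ball of radius $\kappa$ in $\mathbb R^n$ and the ball of radius $\kappa'$ in $\mathbb R^{NI}$. It has capacity $\alpha$ by Lemma 3.1(ii): use the zero subspace in dimensions below $n$, then the first factor, then the whole space.

By Hoeffding's inequality for random sign vectors, there are unit vectors $h_1,\dots,h_C\in\mathbb R^n$ whose pairwise inner products are at most $2\sqrt{(\log C)/n}$ in absolute value. For $w=(w_1,\dots,w_I)\in(\{\pm1\}^N)^I$, let
$$\iota(w)=\Big(\sqrt{(2/3)^j/(2N)}\;w_j\Big)_{j\le I},\qquad\text{so that }\|\iota(w)\|\le1 .$$
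For each action $a$, there is a set $A_a$ of strings, of density at least $2^{-b}$, on which the code of $(\kappa h_a,\kappa'\iota(w))$ is constant.

*Step 2: A single code is compatible with every value.* We claim that some $u\in(\{\pm1\}^N)^I$ has the following property. For every $a$ and every $v\in[-1,1]$, there is $w\in A_a$ with
$$\big|2\langle\iota(u),\iota(w)\rangle-v\big|\le(2/3)^I.\tag{2}$$

Draw $u$ uniformly. For each $a$ and each sequence of signs $\varsigma_1,\varsigma_2,\dots$, we choose $w_1,w_2,\dots$ in turn. Suppose that the section of $A_a$ above $w_1,\dots,w_{j-1}$ has density at least $2^{-b-j+1}$. The choices of $w_j$ that leave a section of density at least $2^{-b-j}$ then form a set of density at least $2^{-b-j}$. This set depends only on $u_1,\dots,u_{j-1}$. Take for $w_j$ its element nearest to $\varsigma_ju_j$.

By (F1), $\varsigma_j\langle u_j,w_j\rangle\ge N/2$ except with probability $2^{b+I}e^{-N/16}$. There are at most $C2^{I+1}$ pairs of an action and a prefix of signs. By the choice of $N$, some $u$ succeeds for all of them. Each completed string has a nonempty section, so it belongs to $A_a$.

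Given $v_0=v$, let $\varsigma_j$ be the sign of $v_{j-1}$ and set $v_j=v_{j-1}-(2/3)^j\langle u_j,w_j\rangle/N$. The subtracted term has the sign of $v_{j-1}$, and its size is between $\frac12(2/3)^j$ and $(2/3)^j$. By induction, $|v_j|\le(2/3)^j$. The case $j=I$ is (2).

*Step 3: Hiding the needle.* For an action $a^*$, let $\theta^*=\frac12(h_{a^*},\iota(u))$. Assign to each action $a$ a point $(\kappa h_a,\kappa'\iota(w))$ with $w\in A_a$ given by (2). Use $v=0$ for $a^*$, and $v=-2\kappa\langle h_a,h_{a^*}\rangle/\kappa'$ for the other actions. By (1), these values lie in $[-1,1]$. The same context is used in every round.

The codes do not depend on $a^*$. The mean reward is $\kappa/2$ for $a^*$ and $0$ for the other actions, up to an error
$$\eta=\kappa'(2/3)^I/4\le\kappa/(8\sqrt T).$$

Run the learner on these codes with rewards of mean zero. Some action $a^*$ is ever played with probability at most $T/C=1/8$. Now give the other actions their true means for this $a^*$. By Pinsker's inequality, the probability changes by at most $\eta\sqrt T/2\le1/16$. The mean of $a^*$ has no effect until $a^*$ is played.

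Every gap is at least $\kappa/4$, so $R_T\ge\frac34\cdot T\kappa/4$. Finally, $n=O((b+\log T)^{1-\alpha}\log T)$. ∎

## C Proofs of Section 4: Random Features Against Nyström Anchors

### C.1 Proof of Lemma 4.1

*Step 1: The clusters.* Let $N$ be large, $\Sigma=\operatorname{diag}(i^{-1/2})_{i\le N}$ and $L_N=\sum_{i\le N}1/i$. Let $\mathcal E$ be the image of the unit ball under $\Sigma$, and write $y(g)=\Sigma g/\sqrt{L_N}$. Fix a grid that avoids the origin and is fine enough for all rounding errors to lie in $\mathcal E/(8N)$. Let $q$ be the map that rounds to this grid and then normalizes to unit length.

Draw a standard Gaussian vector $g$ and put $y=y(g)$. If $\|y\|\ge1/2$, let $B=q(y+\mathcal E/8)$. Otherwise, let $B$ be a single unit vector. The size of $B$ is bounded in terms of $N$ and the grid.

Independently, draw a uniformly random orthogonal matrix of size $p=1+(m+1)N$. Let $x$ be its first column, and split the others into blocks $O_0,\dots,O_m$ of $N$ columns. Set $B_j=O_jB$.

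If $\|y\|\ge1/2$, each point of $B$ equals $(y+v)/\|y+v\|$ for some $v\in\mathcal E/4$. Here $\|y+v\|\ge\max\{1/4,\|y\|/2\}$. So $B$ lies in the image of the unit ball under the matrix $\sqrt2\,[\,2y/\|y\|,\ \Sigma\,]$. By interlacing, its $i$-th singular value is at most $4/\sqrt i$. This proves (i) and (ii), the case of a single vector being immediate.

*Step 2: Every subspace sees every heavy code.* Let $g',g''$ be further independent standard Gaussian vectors. We have $\mathbb E\|y\|^2=1$. Both $\operatorname{Var}\|y\|^2$ and $\mathbb E\langle y(g'),y(g'')\rangle^2$ are $O(L_N^{-2})$. Since $L_N\to\infty$,
$$\epsilon_N:=\mathbb E\big|\langle q(y(g')),q(y(g''))\rangle\big|+N^{-1/2}\longrightarrow0 .$$

Call a level set $A$ of $\psi$ on the unit sphere *heavy* if its uniform measure $\mu$ is at least $\mu_0=2^{-b-2}$. For such a set, let $Z_j$ be the Gaussian measure of
$$A_j=\{g':O_jq(y(g'))\in A\}.$$
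As a function of $O_j$, the variable $Z_j$ has mean $\mu$. By (F2), its variance is at most $\mu\epsilon_N$. Hence $Z_j\ge\mu_0/2$ except with probability $4\epsilon_N/\mu_0$.

*Step 3: Every cluster contains every heavy code.* Suppose that $Z_j\ge\mu_0/2$. The vector $g$ is independent of $O_j$. By (F1), it is at distance less than $\sqrt{L_N}/8$ from $A_j$, except with probability $(2/\mu_0)e^{-L_N/256}$. In that case some $g'\in A_j$ has $y(g')\in y+\mathcal E/8$. So $B_j$ meets $A$, provided that $\|y\|\ge1/2$.

By a union bound, every $B_j$ meets every heavy level set, except with probability
$$\mathbb P(\|y\|<1/2)+(m+1)2^b\mu_0^{-1}\big(4\epsilon_N+2e^{-L_N/256}\big).$$
This quantity does not depend on $\psi$, and it is below $1/4$ for $N$ large. Finally, $x$ is uniform on the sphere, so its level set is heavy with probability at least $1-2^b\mu_0=3/4$. This proves (iii). ∎

### C.2 Proof of Theorem 4.1

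*Step 1: The instance.* Take the configuration of Lemma 4.1. Let $\kappa=c_3(m+2)^{-\nu}$ for a small constant $c_3\le1$. The needle is $\kappa x$. The decoys are the points of $\kappa B_0,\dots,\kappa B_m$, each repeated at least $4T$ times, for a total of $C=1+4T(m+1)n_1$ actions. Every round presents them in a fresh uniformly random order.

For the linear kernel, let $f(s)=\langle x,s\rangle$. For the Gaussian kernel, we use the feature map
$$\phi(s)=e^{-\|s\|^2/2}\bigoplus_{j\ge0}s^{\otimes j}/\sqrt{j!}$$
and let $f(s)=e^{-\|s\|^2/2}\langle x,s\rangle$. In both cases $\|\theta^*\|=1$, the decoys have mean reward $0$, and the needle has mean reward at least $\kappa/2$.

*Step 2: Capacity.* All points lie in the image of the unit ball under a matrix $A$ whose singular values are bounded by $m+2$ copies of the sequence $4\kappa/\sqrt i$. Since $\nu\le1/2$, the $n$-th largest of them is at most
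$$4\kappa\lceil n/(m+2)\rceil^{-\nu}\le4c_3n^{-\nu}.$$
For the linear kernel, Lemma 3.1(ii) applies as soon as $4c_3\le c_0$.

For the Gaussian kernel we have $\nu<1/2$. The singular values of $A$, raised to the power $1/\nu$, sum to some
$$\epsilon\le(4c_3)^{1/\nu}\sum_{i\ge1}i^{-1/(2\nu)},$$
which is small when $c_3$ is small. The corresponding sum for $\bigoplus_{j\ge1}A^{\otimes j}$ is $\epsilon/(1-\epsilon)$. The part of $\phi(s)$ of positive degree is the image under this operator of a vector of norm at most $\sqrt{e-1}$. It therefore lies in an ellipsoid whose $n$-th semi-axis is at most $c_4n^{-\nu}$, where $c_4=2(\epsilon/(1-\epsilon))^\nu$.

The function $K\mapsto\operatorname{Tr}(K(K+\lambda I)^{-1})$ is subadditive on positive semidefinite matrices. The part of degree zero contributes a matrix of rank one and trace at most $t$. Writing $v=t/\lambda$, Lemma 3.1(ii) bounds the whole trace by
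$$\frac v{1+v}+2c_4^{2\alpha}v^\alpha\le\big(\alpha^\alpha(1-\alpha)^{1-\alpha}+2c_4^{2\alpha}\big)v^\alpha\le v^\alpha$$
for $c_3$ small enough.

*Step 3: The needle is not found.* Apply Lemma 4.1(iii) to $\psi(\kappa\,\cdot)$. Condition on $\psi$ and on a configuration for which its event holds.

Suppose that the needle has not been played before round $t$. Then $\mathcal Z_t$ consists of at most $m$ decoys, so it misses some cluster $\kappa B_j$. This cluster contains a decoy with the code of the needle. The decoy and the needle both have norm $\kappa$ and are orthogonal to every anchor. For either kernel, they produce identical observations.

Given the past and the observations of round $t$, the position of the needle is thus uniform over more than $4T$ actions. It is played with probability at most $1/(4T)$. With probability at least $3/4$, it is never played. Averaging gives a fixed instance with
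$$R_T\ge\tfrac12\cdot\tfrac34\cdot T\kappa/2 .$$

If $b=0$, replace each $B_j$ by a single unit vector, keeping all $m+2$ vectors orthogonal. Then $A$ has $m+2$ singular values, all equal to $\kappa$, so Step 2 holds for every $\alpha$. Step 3 is unchanged. ∎

### C.3 Proof of Lemma 4.2

*Step 1: Comparing two faithful maps.* Let $\psi,\psi'$ be faithful on the same list $\Psi$, with linear maps $S,S'$ and errors $e,e'$. Put $M=S'S^+$, where $S^+$ is the pseudo-inverse. Then $MS=S'$, so
$$\xi(s):=\psi'(s)-M\psi(s)=e'(s)-Me(s).$$
Definition 4.2 gives
$$\|M\|\le1+3\delta,\qquad\|\xi(s)\|\le9\rho\ \text{ for all points},\qquad\big\|[\xi(s)]_{s\in\Psi}\big\|\le9\delta\sqrt\lambda.\tag{3}$$
Note also that the values of a faithful map have norm at most $6$.

*Step 2: The selected rounds distort few directions.* Drop the index $\ell$, and apply Step 1 with $\psi=\psi_j$, $\psi'=\psi_{j+1}$ and $\Psi=\Psi_{\le j-1}$. The matrix $[\xi(s_i)]_{i\in\Psi_j}$ has squared Frobenius norm at most $81\rho^2|\Psi_j|$. Let $U$ be spanned by its left singular vectors with singular value above $9\delta\sqrt\lambda$. Then
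$$\dim U\le\frac{\rho^2|\Psi_j|}{\delta^2\lambda}=\frac{n|\Psi_j|}{\delta^2T}.\tag{4}$$
Let $\Pi$ be the projection onto $U^\perp$, and let $\bar V$ be the compression of $V_{j+1}$ to $U^\perp$.

Consider a round of $\Psi_{j+1}$, in which the point $s$ is played. This point passed test $j$. By (F4), there is a vector $z$, supported on earlier rounds of $\Psi_{\le j}$, whose residual $v=\psi(s)-\sum_iz_i\psi(s_i)$ satisfies $\|z\|^2+\|v\|^2/\lambda\le w_j^2$. Moreover,
$$\psi'(s)-\sum_iz_i\psi'(s_i)=Mv+\xi(s)-\sum_iz_i\xi(s_i).\tag{5}$$

Apply $\Pi$ to (5). Bound the sum over $\Psi_{\le j-1}$ by (3), and the sum over $\Psi_j$ by the definition of $U$. The result has norm at most $(1+3\delta)\|v\|+9\rho+18\delta\sqrt\lambda\|z\|$.

Now use (F4) on $U^\perp$. Since $\rho/\sqrt\lambda=\sqrt{n/T}\le2^{-\ell}/Q$, $Q\ge400J$ and $w_j\le2^{1-\ell}$, we obtain
$$\|\Pi\psi'(s)\|_{\bar V^{-1}}\le(1+21\delta)w_j+9\sqrt{n/T}\le w_{j+1}-h,\qquad h:=\frac{2^{-\ell}}{2J}.\tag{6}$$

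*Step 3: A potential on the distorted directions.* Let
$$\Gamma=\log\det V_{j+1}-\log\det\bar V-\dim U\cdot\log\lambda .$$
Initially $\Gamma=0$. We have $\|V_{j+1}\|/\lambda\le1+36T/\lambda\le1+36T^2$, so Fischer's inequality gives $\Gamma\le\Lambda\dim U$ at all times.

Adding a vector $v'$ to the design changes $\Gamma$ by
$$\log\big(1+\|v'\|^2_{V_{j+1}^{-1}}\big)-\log\big(1+\|\Pi v'\|^2_{\bar V^{-1}}\big),$$
which is nonnegative by (F4). In a round of $\Psi_{j+1}$, the first norm exceeds $w_{j+1}$ and the second obeys (6). Since $2^{-\ell}\le w_{j+1}-h$ and $w_{j+1}\le1$, the increase is at least
$$\frac{w_{j+1}^2-(w_{j+1}-h)^2}{1+w_{j+1}^2}\ge\frac{4^{-\ell}}{2J}.$$
Combining this with (4) and $4^\ell n/T\le Q^{-2}$,
$$|\Psi_{j+1}|\le2J4^\ell\Lambda\dim U\le\frac{2J\Lambda}{\delta^2Q^2}|\Psi_j|=\frac{|\Psi_j|}2 .\qquad∎$$

### C.4 Proof of Proposition 4.1

If $L<1$, then $T\le2Q\sqrt{nT}$ and the bound is trivial. Assume $L\ge1$.

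*Step 1: Independence.* Give each layer its own i.i.d. noise sequence, indexed by $t$, and use one more sequence for the discarded rewards. The layer that takes a round is determined before the reward is drawn, so this does not change the law of the game.

The contexts are fixed, and a test never reads later lists or later blocks. By induction on $t$, the lists $\Psi_{\ell,1},\dots,\Psi_{\ell,j}$ and their points are functions of $\psi_{\ell,1},\dots,\psi_{\ell,j}$ and of the blocks and noise of the layers below $\ell$.

In particular, $\psi_{\ell,j}$ and $\psi_{\ell,j+1}$ are independent of the final list $\Psi_{\ell,\le j-1}$. Except with probability $2LJT^{-3}$, they are faithful on it for all $\ell$ and $j$. Assume this event. Lemma 4.2 then gives
$$\Psi_{\ell,J}=\emptyset,\qquad|\Psi_{\ell,\le J}|\le2|\Psi_{\ell,1}|.$$
Hence $\psi_{\ell,J}$ is faithful on all the data of layer $\ell$.

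*Step 2: Counting rounds.* The values of a faithful map lie within $4\rho$ of a subspace of dimension at most $2n/\delta^2$. By Fischer's inequality,
$$\log\det(V_{\ell,j}/\lambda)\le2n\Lambda/\delta^2+16T\rho^2/\lambda=\gamma .$$
Each round of $\Psi_{\ell,1}$ adds at least $\log(1+4^{-\ell})\ge4^{-\ell}/2$ to $\log\det V_{\ell,1}$. So layer $\ell$ takes at most $4^{\ell+1}\gamma$ rounds.

*Step 3: Confidence bounds.* Let $s$ be an active point when layer $\ell$ computes its estimates. Let $z$ be the minimizer in (F4) for the block $\psi_{\ell,J}$. Then $\hat f_\ell(s)=\sum_iz_ir_i$, and
$$\hat f_\ell(s)-f(s)=\sum_iz_i\varepsilon_i-\Big\langle\theta^*,\ \phi(s)-\sum_iz_i\phi(s_i)\Big\rangle .$$
The point passed the last test, whose threshold is $2^{1-\ell}$. Apply (3) and (5) with $\psi=\psi_{\ell,J}$ and $\psi'=\phi$. The second term is at most
$$(1+12\delta)\sqrt\lambda\,2^{1-\ell}+9\rho\le3\sqrt\lambda\,2^{-\ell}$$
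in absolute value.

By Step 1, the design of layer $\ell$ is independent of its noise. By (F5) and the Cauchy–Schwarz inequality, the first term is at most $2^{1-\ell}\sqrt{\gamma+6\log T}$ in absolute value. By $\|z\|\le2^{1-\ell}$ and a union bound over the $CT$ pairs $(t,a)$, it is also at most $2^{1-\ell}\sqrt{2\log(2CT^4)}$. Each of these two bounds fails with probability at most $T^{-3}$ per layer. When both hold, $|\hat f_\ell(s)-f(s)|\le\zeta2^{-\ell}$.

*Step 4: Regret.* On these events an optimal action is never removed, and the survivors of layer $\ell$ have gap at most $4\zeta2^{-\ell}$. This also holds for $\ell=0$, because gaps are at most $2\le4\zeta$. The failure events contribute $O(LJT^{-2})$ to the regret. Therefore
$$R_T\le\sum_{\ell\le L}4^{\ell+1}\gamma\cdot8\zeta2^{-\ell}+4\zeta T2^{-L}+O(1)\lesssim\zeta\sqrt{nT}\lesssim T\rho+\sqrt{Tn\min\{n,\log C\}} .\qquad∎$$

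### C.5 Proof of Theorem 4.2

We verify the hypothesis of Proposition 4.1 for three kinds of blocks. Fix a list $\Psi$, and write $H=H(\Psi)$, $P_i=P_{H_i}$ and $W=(I-P_H)E_\Psi$. By construction, $\|W\|\le\delta\sqrt\lambda$ and $\|W\|_F\le\sqrt{n\lambda}$.

*Step 1: Rounding.* It suffices to verify Definition 4.2 for unrounded blocks, with the constants $3\rho$ and $2\delta\sqrt\lambda$. Truncating coordinates to $[-6,6]$ then has no effect. Rounding them to multiples of $\delta\rho/\sqrt{nD}$ adds at most $\rho$ to the first bound and $\delta\sqrt\lambda$ to the second. The code of a point takes $O(LJD\log(TD))$ bits in total.

*Step 2: Gaussian blocks on a fixed list.* Write a Gaussian block as $S\phi$. On any fixed finite-dimensional subspace, $S$ is a matrix as in (F3). Assume $D\ge9n/\delta^4$, and let $u=4\sqrt{\log T}\le1/\delta$.

By (F3), except with probability $3T^{-8}$, the singular values of $S$ on $H$ lie in $[1-\delta,1+\delta]$ and $\|SW\|\le2\delta\sqrt\lambda$. The errors are
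$$e(s)=S(I-P_n)\phi(s)-S(P_H-P_n)\phi(s),$$
and on $\Psi$ they are the columns of $SW$. The second term has norm at most $(1+\delta)\rho$. It remains to bound the first term by $\rho$ for all points.

*Step 3: Case (a).* Let $\ell_C=\log(CT)$, and let $I\ge0$ be minimal with $2^In\ge\ell_C$. Decompose
$$I-P_n=\sum_{0\le i<I}(P_{2^{i+1}n}-P_{2^in})+(I-P_{2^In}),$$
where $I$ outside an index denotes the identity.

Apply the second bound of (F3) to the $i$-th projection, with deviation parameter $u+\sqrt{2^{i+1}n}$. On its range, $S$ has norm at most $2+3\sqrt{2^in/D}$. Apply the same bound to each of the at most $CT$ vectors $(I-P_{2^In})\phi(s)$, with deviation parameter $u+\sqrt{2\ell_C}$. Each is stretched by at most $2+2\sqrt{\ell_C/D}$. The total failure probability is at most $2T^{-8}$.

By Lemma 3.1(i), every point then satisfies
$$\|S(I-P_n)\phi(s)\|\le c_1\sum_{i<I}(2^in)^{-\nu}\Big(2+3\sqrt{\tfrac{2^in}D}\Big)+c_1\max\{n,\ell_C\}^{-\nu}\Big(2+2\sqrt{\tfrac{\ell_C}D}\Big)\le c_5\Big(n^{-\nu}+\frac{G_C}{\sqrt D}\Big)$$
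for a constant $c_5\ge c_1$ that depends only on $\alpha$. Indeed, the series $\sum_i(2^in)^{1/2-\nu}$ is dominated by its first term if $\alpha<1/2$ and by its last term if $\alpha>1/2$. It equals its number of terms if $\alpha=1/2$. We may thus take
$$\rho=\max\{T^{-1/2},\ c_5(n^{-\nu}+G_C/\sqrt D)\}.$$
The subspaces $H_i$ appear only in the analysis.

*Step 4: Case (b).* A tailored learner knows $H_n$. Take $\rho=\max\{T^{-1/2},2c_1n^{-\nu}\}$ and use the block
$$\psi(s)=SP_n\phi(s)+\operatorname{clip}\big(S(I-P_n)\phi(s)\big),$$
where clip is the projection onto the ball of radius $\rho$. The missing bound of Step 2 now holds by construction. By (F3), no point of $\Psi$ is clipped, except with probability $T^{-7}$. The errors on $\Psi$ are therefore still the columns of $SW$.

In cases (a) and (b), the total failure probability is at most $T^{-3}$.

*Step 5: Case (c).* Take $\rho=\max\{T^{-1/2},c_1n^{-\nu}\}$ and $D\ge\delta^{-2/\nu}n^{1/(1-\alpha)}$. Then $c_1D^{-\nu}\sqrt T\le\delta^2\sqrt\lambda$. Let every block be $P_D\phi$, written in an orthonormal basis, and let $S$ be the restriction of $P_D$ to $H$. The errors $P_D(I-P_H)\phi(s)$ satisfy both bounds of Step 1.

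Any $v\in H$ can be written as $v_0+E_\Psi z$ with $v_0\in H_n\subset H_D$ and $\|z\|\le\|v\|/(\delta\sqrt\lambda)$. So
$$\|(I-P_D)v\|\le c_1D^{-\nu}\sqrt T\,\|z\|\le\delta\|v\| .$$
The singular values of $S$ thus lie in $[1-\delta,1]$, and the block is faithful on every list.

*Step 6: Choice of parameters.* Take $D$ as large as $b$ bits allow. Take the largest $n\le\lceil m_T\rceil$ that is compatible with the condition on $D$. If no $n\ge1$ qualifies, or if $\rho>1$, the claimed bound follows from $R_T\le2T$.

Otherwise $D\gtrsim b$. We have $n\gtrsim\min\{m_T,b\}$ in cases (a) and (b), and $n\gtrsim\min\{m_T,b^{1-\alpha}\}$ in case (c). Proposition 4.1 gives
$$R_T\lesssim T\rho+n\sqrt T\lesssim R_T^\star+T\Delta .\qquad∎$$
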